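# Structure Learning of Gaussian Markov Random Fields with False Discovery Rate Control beyond Orthogonal Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nsSLOPE procedure learns the neighbors of a node in a Gaussian Markov random field (MRF) by regression with a sorted $\ell_1$ penalty. Lee, Sobczyk and Bogdan bounded its false discovery rate (FDR) when the noise level is known and the design consists of exactly orthogonal groups of almost identical columns. We replace this assumption by population conditions that allow connected graphs. Suppose that the correlation matrix is well conditioned and that a node of degree $k\le p^{1-\eta}$ satisfies the irrepresentable condition. We show that, with $n\ge k\log^6p$ samples, nsSLOPE with the unmodified Benjamini–Hochberg weights has neighborhood FDR at most $q+C(\log p)^{-c}$. The noise level may be estimated, the edges may be arbitrarily weak, and non-neighbors may be strongly correlated with neighbors. The irrepresentable condition is automatic on well-conditioned forests. We also show that it cannot be relaxed: on its boundary the FDR can be arbitrarily close to one.

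## 1. Introduction

A Gaussian MRF attaches to a random vector $\xi\sim\mathcal N(0,\Sigma_{p\times p})$ the graph whose edges are the nonzero off-diagonal entries of $\Theta=\Sigma^{-1}$. Neighborhood selection [2] estimates this graph by regressing each variable on the others. Lee, Sobczyk and Bogdan [1] proposed to use SLOPE [3] for these regressions, and called the procedure nsSLOPE.

Their main result [1, Theorem 4] bounds the FDR of each neighborhood by a target level $q$. It requires a known noise level and a design whose columns form mutually orthogonal groups, with almost identical columns inside each group. Exact orthogonality has probability zero for a nondegenerate Gaussian sample, and its population version already excludes a chain. The difficulty is that, in a connected graph, non-neighbors are usually correlated with neighbors. Shrinking the true coefficients then biases the scores of false edges.

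### SLOPE and FDR Control

SLOPE controls the FDR for orthogonal designs [3]. For designs with independent Gaussian entries, asymptotic control with inflated weights and strong signals is discussed by Su and Candès [4]. It is proved by Kos and Bogdan [5] for $k^2\log p=o(n)$, and they leave open whether the inflation and the signal condition can be removed. Hejný, Wallin and Bogdan [6] treat fixed dimension and fixed coefficients, allowing correlation among the relevant regressors. In all these results the null regressors are uncorrelated with the relevant ones.

Other procedures handle general correlation under other restrictions. The test of Liu [7] controls the FDR of the whole graph asymptotically, given some strong edges and degrees $o(\sqrt n/\log^{3/2}p)$. The basic guarantee for the debiased LASSO [8] assumes sparsity $o(\sqrt n/\log^2p)$. The exact graphical procedures of [9,10] need more samples than variables.

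In this paper we prove neighborhood FDR control for nsSLOPE itself, up to a vanishing remainder, for correlated random designs and degrees up to $n/\log^6p$. We neither inflate the weights nor assume a minimum edge strength. To our knowledge, this is the first guarantee at the nominal level for SLOPE in which null regressors may be strongly correlated with relevant ones. We also show that the structural condition we use is sharp. Our bound has a remainder and excludes almost identical columns, so it does not recover the exact bound of [1] for the special designs considered there.

## 2. nsSLOPE (Neighborhood Selection Sorted L-One Penalized Estimation)

### 2.1. Sub-Problems

Let $X\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,\Sigma)$ rows. Fix a node $i$ and label the other nodes $1,\dots,d$, where $d=p-1$. Let $S$ be the set of neighbors of $i$, let $N$ be the set of non-neighbors, and put $k=\max(|S|,1)$.

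Write $Q=1-\Phi$ for the standard normal tail. For $q\in(0,1)$, the Benjamini–Hochberg weights and the sorted $\ell_1$-norm are defined by
$$2dQ(\lambda_r)=qr,\qquad J(w)=\sum_{r=1}^d\lambda_r|w|_{(r)},$$
where $|w|_{(1)}\ge\dots\ge|w|_{(d)}$. Let $b=X_i$, and let $A$ be $X_{-i}$ with its columns scaled to unit length. The sub-problem at node $i$ is
$$\hat\beta\in\arg\min_{w\in\mathbb R^d}\ \tfrac12\|b-Aw\|^2+\hat\sigma J(w).\tag{1}$$
We allow $\hat\sigma$ to be either the true value $\Theta_{ii}^{-1/2}$ or any positive solution of
$$\hat\sigma^2=\|b-A\hat\beta\|^2/n.\tag{2}$$
Equation (2) is the fixed-point equation of Algorithm 1 in [1], as in the scaled LASSO [13]. If it has no positive solution, the output may be arbitrary.

Put $\hat S=\operatorname{supp}\hat\beta$, $R=|\hat S|$ and $V=|\hat S\cap N|$. The neighborhood FDR is $\mathrm{FDR}=\mathbb E[V/(R\vee1)]$.

### 2.2. Connection to the Graph Structure

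Let $\Gamma$ be the correlation matrix of $\xi_{-i}$. Let $B=\Gamma_{NS}\Gamma_{SS}^{-1}$, with rows $B_j$, and take $B=0$ if $S$ is empty. For constants $M\ge1$ and $\eta\in(0,1)$, we assume the following.

* **(A1)** The eigenvalues of the correlation matrix of $\xi$ lie in $[1/M,M]$.
* **(A2)** $\|B_j\|_1\le1-\eta$ for all $j\in N$.
* **(A3)** $k\le p^{1-\eta}$ and $n\ge k\log^6p$.

Assumption (A2) is the irrepresentable condition from LASSO support recovery [2,11,12]. It often follows from the structure of the graph.

**Proposition 1.** *Assume (A1).*

*(i) Suppose that each component of the graph with $S\cup\{i\}$ deleted is adjacent to at most one node of $S$. Then $\|B_j\|_1\le1-1/M$ for all $j\in N$. This applies to every node of a forest, and more generally of a graph whose biconnected components are cliques.*

*(ii) Let $\Omega$ be the inverse correlation matrix of $\xi$. If $\sum_{l\ne j}|\Omega_{jl}|\le(1-\eta)\Omega_{jj}$ for all $j\in N$, then (A2) holds.*

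*Proof.* Standardize $\xi$, so that $\mathbb E[\xi_j\mid\xi_S]=B_j\xi_S$.

(i) By the global Markov property, this expectation is $0$ or $\Gamma_{jl}\xi_l$ for a single $l\in S$. By (A1), $|\Gamma_{jl}|\le1-1/M$. A component adjacent to two nodes of $S$ would put $i$ and a non-neighbor on a common cycle, which is impossible in the graphs named.

(ii) The variable $\xi_j$ equals $-\sum_{l\ne i,j}(\Omega_{jl}/\Omega_{jj})\xi_l$ plus noise independent of the other variables. Hence $a=\max_j\|B_j\|_1$ satisfies $a\le(1-\eta)\max(1,a)$. ∎

## 3. Analysis

We give two results: FDR control under (A1)–(A3), and the necessity of (A2).

### 3.1. Neighborhood FDR Control without Group Assumptions

**Theorem 1.** *There are constants $C,c>0$, depending only on $(q,M,\eta)$, such that under (A1)–(A3), for either choice of $\hat\sigma$,*
$$\mathrm{FDR}\le q+C(\log p)^{-c}.$$
*Moreover, with probability at least $1-C(\log p)^{-c}$, either $R<(\log p)^{1/40}$ or $V/R\le q+C(\log p)^{-c}$.*

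The proof needs several lemmas. We first replace the sample Gram matrix by $\Gamma$. We then show that, for most variables, a large SLOPE score requires a large value of a Gaussian variable. When there are many discoveries, counting these values suffices. When there are few, we show that the variables near the selection threshold behave as in an orthogonal design.

**Notation.** The constants $C,c>0$ depend only on $(q,M,\eta)$ and may change between occurrences. We may assume that $p$ is large. "With high probability" (w.h.p.) means with probability at least $1-C(\log p)^{-c}$. Set
$$L=\sqrt{\log p},\quad\omega=L^{1/100},\quad\delta=L^{-2},\quad s=k\omega^5,\quad\varepsilon=\omega^3L^{-4},\quad\bar r=\lfloor p^{1-\eta/2}\rfloor .$$
By (A3), $\sqrt{s/n}\le\omega^{5/2}L^{-6}$. Put $\Lambda(r)=\lambda_1+\dots+\lambda_r$, and let $\mathbf e_l$ be the $l$th coordinate vector.

**Normal tails.** The hazard $H=\varphi/Q$ is increasing and satisfies $t\le H(t)\le t_++1$. Thus, for $a\ge0$,
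$$Q(t-a)\le e^{(t_++1)a}Q(t),\qquad Q(t+a)\le e^{-ta-a^2/2}Q(t).\tag{3}$$
In particular, $\lambda_j-\lambda_r\le\log(r/j)/\lambda_r$ for $j\le r$, and
$$cL\le\lambda_r\le\lambda_1\le CL,\qquad\Lambda(r)/r\le\lambda_r+C/L\qquad(r\le\bar r).\tag{4}$$

**Subgradients.** If $g\in\partial J(w)$, then $g^\top w=J(w)$ and $\sum_{l\in U}|g_l|\le\Lambda(|U|)$ for every $U$. Write $J(w)=\int_0^\infty\Lambda(\#\{l:|w_l|>t\})\,dt$. Comparing the two expressions for $J(w)$ gives, with $r=|\operatorname{supp}w|$,
$$\sum_{l:\,w_l\ne0}|g_l|=\Lambda(r),\qquad g_l\operatorname{sign}(w_l)\ge\lambda_r\ \text{ if }w_l\ne0,\qquad|g_l|\le\lambda_{r+1}\ \text{ if }w_l=0.\tag{5}$$

**Gaussian inequalities.** Let $z\sim\mathcal N(0,\Gamma)$ and $\|y\|_*^2=y^\top\Gamma^{-1}y$. Note that $|y_l|\le\|y\|_*$. If $F$ is $1$-Lipschitz for $\|\cdot\|_*$, then Gaussian concentration and the Poincaré inequality [14] give
$$\mathbb P(F(z)-\mathbb EF(z)\ge t)\le e^{-t^2/2},\qquad\operatorname{Var}F(z)\le\mathbb P(F(z)\ne0).$$
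Also, every count $Z=\sum_l\mathbf 1\{z_l\in I_l\}$ with fixed sets $I_l$ satisfies
$$\operatorname{Var}Z\le M\,\mathbb EZ.\tag{6}$$
This standard bound follows by expanding the indicators in Hermite polynomials, since every entrywise power of $\Gamma$ has operator norm at most $M$ by Schur's inequality.

### 3.2. Reduction to the Population Gram Matrix

**Lemma 1.** *W.h.p., $\|z\|_\infty\le2L$,*
$$\#\{l:|z_l|\ge t\}\le(1+3/\omega)\max\{2dQ(t),\omega^4\}\quad\text{for all }t\ge0,$$
*and $|z|_{(r)}\le\lambda_r-c/L$ for all $r\ge\omega^5$.*

*Proof.* The first claim is a union bound. For the second, consider the thresholds with expected counts $\omega^4(1+1/\omega)^a$, $a=0,1,\dots$. By (6) and Chebyshev's inequality, the probability that any of these counts exceeds $1+1/\omega$ times its mean is at most $C/\omega$. Monotonicity gives the bound for all $t$.

For the third claim take $t=\lambda_r-c/L$. By (3), $2dQ(t)\le(1+q)r/2$ if $c$ is small, so the count is less than $r$. ∎

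**Lemma 2.** *Let $G$ be positive semidefinite, and suppose that for all $y$ and $U$,*
$$(y^\top Gy)^{1/2}\ge c\|y\|-CLn^{-1/2}\|y\|_1,\qquad\|G_{UU}\|\le C(1+L^2|U|/n).\tag{7}$$
*Let $\beta$ be supported on $S$, let $h=w-\beta$, and suppose that $g=z'-Gh\in\partial J(w)$ with $\|z'-z\|_\infty\le\delta$. On the event of Lemma 1,*
$$\|h\|^2+h^\top Gh\le CsL^2,\qquad|\operatorname{supp}w|\le CsL^4.$$

*Proof.* As in [15], bound $J(w)$ from below by giving the first $|S|$ weights to $S$, in the order of $|\beta|$, and the remaining weights to $N$, in the order of $|h|$. This yields
$$h^\top g\ge J(w)-J(\beta)\ge J(h)-2\lambda_1\sqrt k\|h\|.$$
Lemma 1 gives $h^\top z'\le J(h)-(c/L)\|h\|_1+CL\sqrt s\|h\|$. Therefore
$$h^\top Gh+(c/L)\|h\|_1\le CL\sqrt s\|h\|.$$
It follows that $\|h\|_1\le CL^2\sqrt s\|h\|$. Since $L^3\sqrt{s/n}\to0$, (7) gives $h^\top Gh\ge c\|h\|^2$, which proves the first claim.

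Now put $r=|\operatorname{supp}w|$. By (5), Lemma 1 and (7),
$$\Lambda(r)\le\Lambda(r)-cr/L+CL\omega^5+CL\sqrt{rs}\,(1+L\sqrt{r/n}).$$
The term $CrL^2\sqrt{s/n}$ is $o(r/L)$, so $r\le CsL^4$. ∎

We call $(\hat\beta,\hat g)$ an *approximate solution* for $(z,\beta)$ if $\hat g\in\partial J(\hat\beta)$, $R=|\operatorname{supp}\hat\beta|\le\bar r$, and
$$\hat g=z-\Gamma(\hat\beta-\beta)+e,\qquad\|e_U\|\le\varepsilon\sqrt{|U|+R+1}\quad\text{for all }U.\tag{8}$$
The selected set is unchanged by rescaling the variables. From now on we therefore take $\Sigma_{-i,-i}=\Gamma$ and $\Theta_{ii}=1$.

**Lemma 3.** *Assume (A1) and (A3). There are $z\sim\mathcal N(0,\Gamma)$ and a random vector $\beta$, independent of $z$ and supported on $S$, such that w.h.p. the solution of (1), together with $\hat g=A^\top(b-A\hat\beta)/\hat\sigma$, is an approximate solution.*

*Proof.* Put $W=X_{-i}/\sqrt n$. Then $b=W\gamma+\nu$, where $\nu\sim\mathcal N(0,I_n)$ is independent of $W$ and $\operatorname{supp}\gamma=S$. By (A1), $\|\gamma\|\le C\sqrt n$.

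Let $P$ be the projection onto $\nu^\perp$. Let $D$ and $\bar D$ be the diagonal matrices of the column norms of $W$ and $PW$, and set
$$z=X_{-i}^\top\nu/\|\nu\|,\qquad\beta=\bar D\gamma.$$
Then $z\sim\mathcal N(0,\Gamma)$ is independent of $(\nu,PW)$, and hence of $\beta$. Also $A=WD^{-1}$ and $D_{ll}^2=\bar D_{ll}^2+z_l^2/n$.

We use two published bounds. First, with probability at least $1-Ce^{-cn}$,
$$\|Wy\|\ge\tfrac14\|\Gamma^{1/2}y\|-9\sqrt{(\log d)/n}\,\|y\|_1\quad\text{for all }y$$
[16, Theorem 1]. Second, the singular values of a standard Gaussian $n\times a$ matrix lie within $\sqrt a+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [17].

Apply the second bound with $t=2L\sqrt r$ and take a union bound over sets $U$ of size $r\ge1$. W.h.p., for all such $U$ and all $y,y'\in\operatorname{span}(\gamma,\mathbf e_l:l\in U)$,
$$|y^\top(W^\top W-\Gamma)y'|\le C\big(L\sqrt{r/n}+L^2r/n\big)\|y\|\|y'\|.\tag{9}$$
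Thus $\|D-I\|\le CL/\sqrt n$, and $G=A^\top A$ satisfies (7). W.h.p. we also have $|\|\nu\|-\sqrt n|\le L$ and the event of Lemma 1. Then $\|A^\top\nu-z\|_\infty\le CL^2/\sqrt n$.

Consider (1) with any scale $\tau$ in place of $\hat\sigma$, where $|\tau-1|\le L^{-4}$. Its optimality condition is
$$\hat g=A^\top\nu+(1-\tau)\hat g-G(\hat\beta-D\gamma).$$
Since $\|\hat g\|_\infty\le\lambda_1$, Lemma 2 applies and gives
$$\|\hat\beta-D\gamma\|+\|A(\hat\beta-D\gamma)\|\le CL\sqrt s,\qquad R\le CsL^4\le\bar r.\tag{10}$$
Hence $\|b-A\hat\beta\|/\sqrt n$ is within $\varepsilon_1:=CL\sqrt{s/n}=o(L^{-4})$ of $1$.

For every $\tau>0$, the vector $(b-A\hat\beta)/\tau$ is the projection of $b/\tau$ onto the convex set $\{y:A^\top y\in\partial J(0)\}$. It minimizes $\tau\|y\|^2/2-b^\top y$ over that set, so its norm is continuous and nonincreasing in $\tau$. This norm is above $\sqrt n$ at $\tau=1-2\varepsilon_1$ and below $\sqrt n$ at $\tau=1+2\varepsilon_1$. Thus (2) has a positive solution, and every such solution satisfies $|\hat\sigma-1|\le2\varepsilon_1$.

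Finally, put $\theta=D^{-1}\hat\beta-\gamma$, so that $\|\theta\|\le CL\sqrt s$. The error in (8) is
$$e=(1-\hat\sigma)\hat g+(A^\top\nu-z)-D^{-1}(W^\top W-\Gamma)\theta+(\Gamma D-D^{-1}\Gamma)\theta+\Gamma(D-\bar D)\gamma.$$
Every term except the third has sup-norm at most $CL^2\sqrt{s/n}$. For the third, note that $\theta\in\operatorname{span}(\gamma,\mathbf e_l:l\in\hat S)$. By (9), its Euclidean norm on any $R+1$ coordinates is at most $CL^2\sqrt{s/n}\sqrt{R+1}$. Splitting $U$ into blocks of at most $R+1$ coordinates proves (8). ∎

### 3.3. Scores of the Population Problem

By Lemma 3 we may condition on $\beta$. Fix any $\beta$ supported on $S$. All events below depend on $z$ alone, and their conclusions hold for every approximate solution.

Let $u=u(z)$ minimize $\frac12(w-\beta)^\top\Gamma(w-\beta)-z^\top w+J(w)$ over $w$. Its *score* is $g=z-\Gamma(u-\beta)\in\partial J(u)$. The differences between the solutions at two values of $z$ satisfy
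$$\Delta z=\Delta g+\Gamma\Delta u,\qquad\Delta u^\top\Delta g\ge0.\tag{11}$$
Expanding $\|\Delta z\|_*^2$ shows that $g$, $\Gamma u$ and $2g-z$ are $1$-Lipschitz in $\|\cdot\|_*$. This is the firm nonexpansiveness of proximal maps. In particular, $\|\Delta u\|\le\sqrt M\|\Delta z\|_*$. Define
$$m=\mathbb Eg,\qquad x=m+z,\qquad f=x-g=\Gamma(u-\mathbb Eu),$$
$$Y=\sum_l\min(u_l^2,1),\qquad\rho=1+\mathbb EY.$$
Like $g$, the vector $m$ satisfies $\sum_{l\in U}|m_l|\le\Lambda(|U|)$ for all $U$.

**Lemma 4.** *We have $\operatorname{Var}\sqrt Y\le M$, $\ \mathbb E\|f\|^2\le C\rho$, and $\rho+\|m\|^2\le CsL^2$.*

*Proof.* The quantity $\sqrt Y$ is the norm of $u$ clipped coordinatewise to $[-1,1]$, so it is $\sqrt M$-Lipschitz.

Split $u_l$ into its clipped value and a remainder, which vanishes when $|u_l|\le1$. The Poincaré inequality gives
$$\operatorname{Var}u_l\le2\,\mathbb E\min(u_l^2,1)+2M\,\mathbb P(|u_l|>1).$$
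Summing over $l$ proves the second claim.

By Lemma 2 with $G=\Gamma$, the median of $\|u-\beta\|$ is at most $CL\sqrt s$. Its variance is at most $M$, so $\mathbb E\|u-\beta\|^2\le CsL^2$. Now use $Y\le k+\|u-\beta\|^2$ and $m=-\Gamma\mathbb E(u-\beta)$. ∎

Call an index $l$ *quiet* if $\mathbb Ef_l^2\le L^{-40}$. Put $\mu=Bm_S$ and
$$N_0=\{j\in N:\ j\text{ is quiet},\ |m_j|\le\delta,\ |\mu_j|\le\delta\},\qquad K=\{1,\dots,d\}\setminus N_0,$$
$$r_0=\lceil\rho L^2\rceil,\qquad r_*=\lceil\rho L^2\omega^2\rceil,\qquad t_*=\lambda_{r_*}.$$
Since $\|B\|\le M^2$, Lemma 4 gives $|K|\le CsL^{42}\le\bar r$ and $r_*\le\bar r$.

The next lemma carries the approximation $g_l\approx x_l$ into the far tail, with a small *relative* error.

**Lemma 5.** *If $l$ is quiet and $|m_l|+1\le t\le\lambda_1$, then*
$$\mathbb P(|g_l|\ge t,\ |x_l|<t-\delta)\le CL^{-10}\,\mathbb P(|x_l|\ge t).$$

*Proof.* We treat $g_l\ge t$, the other sign being symmetric. Put $a=t-m_l\in[1,CL]$ and $a'=11(\log L)/a$.

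If $x_l\le t-a'$, then $2g_l-x_l\ge t+a'$. The function $2g_l-x_l$ is $1$-Lipschitz with mean $m_l$. This event therefore has probability at most
$$e^{-(a+a')^2/2}\le L^{-11}e^{-a^2/2}\le CL^{-10}Q(a).$$

Otherwise $x_l>t-a'$ and $f_l<-\delta$. Condition on $z-z_l\Gamma\mathbf e_l$, which is independent of $z_l$. Since $\|\Gamma\mathbf e_l\|_*=1$, the score $g_l$ is a $1$-Lipschitz function of $z_l$, so $f_l$ is nondecreasing in $z_l$. The two events are thus monotone in opposite directions, and hence negatively correlated. By (3) and Chebyshev's inequality, their joint probability is at most
$$Q(a-a')\,\mathbb P(f_l<-\delta)\le L^{22}Q(a)\,L^{-36}.$$
Finally, $Q(a)=\mathbb P(x_l\ge t)$. ∎

**Lemma 6.** *For $r_0\le r\le\bar r$:*

*(a)* $\ \sum_l\mathbb P(|x_l|\ge\lambda_r-2/L)\le Cr$;

*(b)* $\ \sum_{l\in K}\mathbb P(|x_l|\ge\lambda_r-2/L)\le Cr\{(r_0/r)^c+p^{-c}\}$;

*(c)* $\ \sum_{j\in N\setminus N_0}\mathbb P(|z_j+\mu_j|\ge\lambda_r-\sqrt L)\le Crp^{-c}$.

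*Proof.* (a) With probability at least $1/2$ we have $\|f\|^2\le C\rho$. On this event, (4) gives
$$|x|_{(r)}\le\Lambda(r)/r+\|f\|/\sqrt r\le\lambda_r+C/L.$$
So the number of $|x_l|$ above $\lambda_r+C/L$ has median less than $r$. By (6), its mean is at most $Cr$. Since $|m_l|\le\lambda_1$, lowering the threshold by $O(1/L)$ multiplies each tail probability by at most a constant, by (3).

(b) By (3), we can fix $c_1>0$ so small that
$$2|K|\,Q(\lambda_r-2c_1L)\le rp^{-\eta/4}.\tag{12}$$
This handles the indices with $|m_l|\le c_1L$. For the others, the logarithmic derivative of $Q(t-|m_l|)/Q(t)$ on $[\lambda_r,\lambda_{r_0}]$ is
$$H(t)-H(t-|m_l|)\ge\min(t,|m_l|)-1\ge cL.$$
That interval has length at least $\log(r/r_0)/(CL)$. Hence
$$\mathbb P(|x_l|\ge\lambda_r-2/L)\le CQ(\lambda_r-|m_l|)\le C(r/r_0)^{1-c}Q(\lambda_{r_0}-|m_l|).$$
Sum over $l$ and apply (a) at $r_0$.

(c) Put $a_j=(|\mu_j|-1)/(1-\eta)$. For $a\ge0$, let $m_S^{>a}$ retain only the entries of $m_S$ that exceed $a$ in magnitude. By (A2), $a_j>a$ implies $|B_jm_S^{>a}|>1$. Consequently,
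$$\#\{j:a_j>a\}\le\|Bm_S^{>a}\|^2\le CL^2\,\#\{l:|m_l|>a\}.\tag{13}$$
The indices with $a_j\le c_1L$ are handled by (12). Put $c_2=\eta c_1/4$ and
$$\psi(a)=\mathbf 1\{a>c_1L\}\,Q(\lambda_r-a+2c_2L).$$
Each remaining probability in (c) is at most $2\psi(a_j)$. Since $\psi$ is nondecreasing, integrating (13) against $d\psi$ gives
$$\sum_j\psi(a_j)\le CL^2\sum_l\psi(|m_l|).$$
If $|m_l|\le\lambda_r+c_2L$, then (3) gives $\psi(|m_l|)\le p^{-c_2^2/2}\,\mathbb P(|x_l|\ge\lambda_r)$, and we apply (a).

Suppose that there are $r'\ge1$ other indices $l$. Then $\Lambda(r')/r'>\lambda_r+c_2L$. By (4), this forces $r'<r$ and $\lambda_{r'}\ge\lambda_r+c_2L/2$. By (3), $r'\le rp^{-c_2^2/8}$. Adding these bounds proves (c). ∎

**Lemma 7.** *W.h.p., $\|f\|^2\le\rho\omega$ and the following hold.*

*(a) For all $r\le\bar r$,*
$$\#\{j\in N_0:|g_j|\ge\lambda_r-\delta\}\le(1+C/\omega)\max\{qr,\omega^4\}.$$

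*(b) We have $|\operatorname{supp}u|<r_*$. Every approximate solution has $R<r_*$ and*
$$\|\hat\beta-u\|+\|(\hat g-g)_U\|\le C\varepsilon\sqrt{r_*}\qquad\text{whenever }|U|\le r_*.$$

*(c)* $\ \#\{j\in N\setminus N_0:|g_j|\ge t_*-\delta\}\le\rho\omega^4/L$.

*Proof.* The bound on $f$ follows from Markov's inequality. We also work on the event of Lemma 1.

(a) Consider the $O(L^3)$ points $t\in\delta\mathbb Z\cap[\lambda_{\bar r}-2\delta,\lambda_1]$. By Lemma 5 and Markov's inequality, w.h.p. at every such point there are at most $L^{-5}dQ(t)$ indices $j\in N_0$ with $|g_j|\ge t$ and $|x_j|<t-\delta$.

Choose a grid point in $[\lambda_r-2\delta,\lambda_r-\delta]$. The count in (a) is then at most
$$\#\{j:|z_j|\ge\lambda_r-4\delta\}+CL^{-5}r.$$
Apply Lemma 1 and (3).

(b) Apply Lemma 6(b) and Markov's inequality at the values $\min(2^ar_*,\bar r)$, $a=0,1,\dots$. The failure probabilities sum to at most $C\omega^{-c}$. So w.h.p., for all $r\in[r_*,\bar r]$,
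$$\#\{l\in K:|x_l|\ge\lambda_r-2/L\}\le(1-q)r/4.$$
At most $L^2\|f\|^2\le r/\omega$ indices have $|f_l|>1/L$. Together with (a), this gives
$$\#\{l:|g_l|\ge\lambda_r-\delta\}\le(1+q)r/2\qquad(r_*\le r\le\bar r).\tag{14}$$
By Lemma 2, $|\operatorname{supp}u|\le\bar r$. Thus (5) and (14) imply $|\operatorname{supp}u|<r_*$.

For an approximate solution, put $h=\hat\beta-u$, so that $\hat g-g=e-\Gamma h$. Monotonicity of $\partial J$ gives $h^\top\Gamma h\le h^\top e$. By (8),
$$\|h\|+\|(\hat g-g)_U\|\le C\varepsilon\sqrt{|U|+R+r_*}.$$
If $R\ge r_*$, then all but $C\varepsilon^2R/\delta^2=o(R)$ indices of $\hat S$ satisfy $|g_l|\ge\lambda_R-\delta$. This contradicts (14).

(c) Put $y=z_N+\mu$ and $\Gamma_{N|S}=\Gamma_{NN}-B\Gamma_{SN}$. The eigenvalues of $\Gamma_{N|S}$ lie in $[1/M,M]$. Eliminating $u_S$ from the score equations, as in the primal-dual argument of [12], gives
$$g_N=Bg_S+(z_N-Bz_S)-\Gamma_{N|S}u_N=y-Bf_S-\Gamma_{N|S}u_N.\tag{15}$$
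By (b) and (5), $u_jg_j\ge t_*|u_j|$. Multiplying (15) by $u_N^\top$ therefore bounds $\|u_N\|^2$, and then $\|g_N-y\|^2$, by
$$C\|f\|^2+C\sum_{j\in N}(|y_j|-t_*)_+^2.$$

By (3), the part of the sum over $N_0$ has expectation at most $Cr_*/L^2$. So it is at most $\rho\omega^3$ w.h.p. By Lemma 6(c), w.h.p. at most $\rho/L^2$ indices in $N\setminus N_0$ have $|y_j|\ge t_*-\sqrt L$, and each contributes at most $CL^2$. Thus $\|g_N-y\|^2\le C\rho\omega^3$.

Every other index counted in (c) has $|g_j-y_j|\ge\sqrt L-\delta$. The count is therefore at most $\rho/L^2+C\rho\omega^3/L$. ∎

### 3.4. Proof of Theorem 1

We work on the events of Lemmas 1 and 7, and distinguish two cases according to the deterministic number $\rho$.

#### Case 1: $\rho\ge\omega^6$

By Lemma 4, $\sqrt Y\ge\sqrt\rho/2$ w.h.p. Clipping $\hat\beta$ to $[-1,1]$ shows that
$$\sqrt R\ge\sqrt Y-\|\hat\beta-u\|\ge\sqrt\rho/3.$$
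All but $C\varepsilon^2r_*/\delta^2$ indices of $\hat S$ have $|g_l|\ge\lambda_R-\delta$. By Lemma 7,
$$V\le(1+C/\omega)qR+\rho\omega^4/L+C\rho\omega^8/L^2\le(q+C/\omega)R.$$
This proves both assertions in this case.

#### Case 2: $\rho<\omega^6$

Now
$$r_*\le2L^2\omega^8,\qquad\lambda_1-t_*\le C(\log L)/L,\qquad\varepsilon\sqrt{r_*}=o(\delta).$$
Every $l\in\hat S$ has $|g_l|\ge\lambda_R-\delta\ge t_*-\delta$. The bound in Lemma 7(c) is less than one, so all false discoveries lie in $N_0$. Lemma 7(a) then gives
$$V\le(1+C/\omega)\max\{qR,\omega^4\}.$$
Since $\omega^5=(\log p)^{1/40}$, the second assertion follows. We prove the FDR bound in four steps.

**Step 1: a small deterministic core.** Fix a value $u^\circ$ of $u$ with fewer than $r_*$ nonzero entries and $\|u^\circ-\mathbb Eu\|^2\le C\rho$. Such a value exists by Lemmas 4 and 7. On our events,
$$\|u-u^\circ\|_1\le C\sqrt{r_*\rho\omega}\le L^2.$$
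Call distinct indices $l,l'$ *linked* if $|\Gamma_{ll'}|>L^{-8}$. Each index has at most $M^2L^{16}$ links. Distances below are measured along links.

Put $a_0=C_1\sqrt{\log L}$, with $C_1$ chosen shortly. Let $T_0$ consist of the indices $l$ with at least one of the following properties:

* $l$ is not quiet;
* $u_l^\circ\ne0$;
* $|(\Gamma(u^\circ-\mathbb Eu))_l|>L^{-6}$;
* $|m_l|>t_*-a_0$.

By Lemma 6(a), at most $Cr_*/Q(a_0)$ indices have the last property. With Lemma 4, this gives $|T_0|\le L^C$. Let $T$ be the set of indices within distance two of $T_0$. It is deterministic, and $|T|\le L^C$. For $l\notin T_0$,
$$g_l=x_l-(\Gamma(u-u^\circ))_l+O(L^{-6}).\tag{16}$$

Call $l\notin T_0$ a *candidate* if $|x_l|\ge t_*-4\delta$. By Lemmas 5 and 6(a), except with probability $CL^{-10}r_*$,
$$l\notin T_0\ \text{ and }\ |g_l|\ge t_*-\delta\quad\Longrightarrow\quad|x_l|\ge t_*-2\delta.\tag{17}$$
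Hence every index of $\hat S\cup\operatorname{supp}u$ outside $T_0$ is a candidate.

We claim that w.h.p. no two candidates are within distance two. Take distinct $l,l'\notin T_0$ with $|m_l|\ge|m_{l'}|$, and put $a=t_*-4\delta-|m_l|\ge a_0-1$. If both are candidates, then $|z_l\pm z_{l'}|\ge2a$ for one choice of sign. Both variances are at most $4-2/M$. The probability is therefore at most
$$4Q((1+c)a)\le4e^{-ca^2}\,\mathbb P(l\text{ is a candidate}),$$
where $c$ depends only on $M$. By Lemma 6(a), the sum over pairs within distance two is at most $CL^{32}r_*e^{-c(a_0-1)^2}$. This is at most $1/L$ if $C_1$ is large, which proves the claim.

Put $v=u+g$. A candidate outside $T$ is not linked to any other index in the support of $u-u^\circ$. By (16),
$$v_l=x_l+O(L^{-6})\qquad\text{for every candidate }l\notin T.\tag{18}$$

**Step 2: no core variable is near the threshold.** Increase $z_l$ by $a>0$, keeping $z_{-l}$ fixed, and put $w=(\Gamma\Delta u)_l$. By (11) and the Cauchy–Schwarz inequality,
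$$a\,\Delta u_l\ge\Delta u^\top\Gamma\Delta u\ge w^2.$$
Hence
$$\Delta v_l=a-w+\Delta u_l\ge a-w+w^2/a\ge3a/4.$$

Given $z_{-l}$, the variable $z_l$ is normal with variance in $[1/M,1]$. Standardize it, and let $y_*$ be the standardized value at which $v_l=\lambda_1+1$. Let $I\subset[\lambda_1-1,\lambda_1+1]$ be an interval. The event $v_l\in I$ corresponds to an interval of length at most $C|I|$ inside $[y_*-C,y_*]$.

Take $a_1=C_2\sqrt{\log L}$ with $C_2$ large. If $y_*>a_1$, the normal density on that interval is at most $1/|T|$. If $y_*\le a_1$, it is at most $Ce^{Ca_1}Q(y_*)\le\omega Q(y_*)$, and $Q(y_*)$ is the conditional probability that $v_l\ge\lambda_1+1$. The same argument applies to negative values of $v_l$.

Since $|v_l|\ge\lambda_1+1$ implies $|u_l|\ge1$, we have $\sum_l\mathbb P(|v_l|\ge\lambda_1+1)\le\rho$. Therefore
$$\mathbb E\,\#\{l\in T:|v_l|\in I\}\le C|I|(1+\omega\rho)\le C|I|\omega^7.$$
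It follows that w.h.p. no $l\in T$ has $\big||v_l|-\lambda_1\big|\le L^{-1/2}$, and at most $\omega^8$ indices of $T$ have $|v_l|\ge\lambda_1-1$.

Put $T_*=T\cap\operatorname{supp}u$. Using (5) and $\lambda_1-t_*=o(L^{-1/2})$, we obtain
$$|T_*|\le\omega^8,\qquad|u_l|>L^{-1/2}\ \text{ on }T_*,\qquad|g_l|<\lambda_1-L^{-1/2}\ \text{ on }T\setminus T_*.\tag{19}$$
By Lemma 7(b), every approximate solution has $\hat S\cap T=T_*$.

**Step 3: the size of $T_*$ can be found without a given null coordinate.** For $y\in\mathbb R^T$, let $w(y)$ minimize the LASSO objective
$$\tfrac12w^\top\Gamma_{TT}w-w^\top\big(y+(\Gamma\beta)_T\big)+\lambda_1\|w\|_1.$$
The map $w(\cdot)$ is $M$-Lipschitz in the Euclidean norm. Put $\kappa(y)=\#\{l:|w_l(y)|>L^{-1/2}/2\}$.

For $y=z_T$, the LASSO score of the vector $u_T$ is $g'=g_T+\Gamma_{T,T^c}u_{T^c}$. There are two kinds of indices $l\in T$.

* If $l$ is not linked to $\operatorname{supp}u\setminus T$, then $g'_l=g_l+O(L^{-6})$.
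* Otherwise $l$ is linked to a candidate at distance at least three from $T_0$. Then $l$ is neither in $T_0$ nor linked to $T_0$. By Step 1, it is neither a candidate nor linked to a candidate in $T$. Hence $u_l=0$, and (16) gives $|g'_l|\le|x_l|+O(L^{-6})<\lambda_1$.

By (19), $u_T$ thus satisfies the LASSO optimality conditions exactly outside $T_*$. On $T_*$ it satisfies them up to an error of $C(\log L)/L$ per coordinate. So $u_T=w(y)$ for some $y$ with
$$\|y-z_T\|\le C\omega^4(\log L)/L=o(L^{-1/2}).$$

Call $j\in N_0$ *remote* if $\|\Gamma_{Tj}\|\le\delta$. A remote index lies outside $T$. At most $L^C$ indices of $N_0$ are not remote, and each has $\mathbb P(|g_j|\ge t_*-\delta)\le p^{-c}$ by Gaussian concentration. Hence w.h.p. all false discoveries are remote.

For remote $j$, define
$$z^j=z-z_j\Gamma\mathbf e_j,\qquad x^j=m+z^j,\qquad\kappa_j=\kappa(z_T^j).$$
These are independent of $z_j$. On our events $\|z_T^j-z_T\|\le2/L$, so (19) gives $\kappa_j=|T_*|$ for all remote $j$ simultaneously.

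**Step 4: leaving one coordinate out.** This step is a perturbed version of the orthogonal argument in [3, Lemmas B.1 and B.2], which is also the basis of [1]. Put $\zeta=L^{-3/2}$.

For remote $j$, call a set $U$ *admissible* if $\kappa_j+|U|+1\le r_*$ and every $l\in U$ lies outside $T\cup\{j\}$, is not linked to $j$, and has $|x_l^j|\ge t_*-3\delta$. For admissible $U$, define
$$F_j(U)=\sum_{l\in U}|x_l^j|-\Lambda(\kappa_j+|U|+1).$$
Let $U_j$ be an admissible set of least cardinality among those with $F_j(U)\ge\max F_j-\zeta$, and put $R_j=\kappa_j+|U_j|+1$. If no set is admissible, put $R_j=1$. The number $R_j$ is a function of $z^j$, so it is independent of $z_j$.

We claim that, on our events, every remote $j\in\hat S$ satisfies
$$R_j\le R,\qquad|z_j|\ge\lambda_{R_j}-2\zeta.\tag{20}$$
Put $\hat v=\hat\beta+\hat g$ and $\Psi(U)=\sum_{l\in U}|\hat v_l|-\Lambda(|U|)$. By (5), $\Psi(U)\le\|\hat\beta\|_1=\Psi(\hat S)$ for every $U$.

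If $l\ne j$ is not linked to $j$, then $|x_l^j-x_l|\le2L^{-7}$. So admissible sets consist of candidates outside $T$. Also, $j$ is a candidate. By (17) and the separation of candidates, $U_*=\hat S\setminus(T\cup\{j\})$ is admissible, and $R=\kappa_j+|U_*|+1$.

By (18) and Lemma 7(b), we have $|\hat v_j|=|z_j|+o(\zeta)$, and every admissible $U$ satisfies
$$\sum_{l\in U}|\hat v_l-x_l^j|\le C\varepsilon r_*+Cr_*L^{-6}=o(\zeta).$$
With $\Psi_0=\sum_{l\in T_*}|\hat v_l|$, it follows that, uniformly over admissible $U$,
$$\Psi(T_*\cup U\cup\{j\})=\Psi_0+F_j(U)+|z_j|+o(\zeta),$$
$$\Psi(T_*\cup U)=\Psi_0+F_j(U)+\lambda_{\kappa_j+|U|+1}+o(\zeta).$$

The set $\hat S=T_*\cup U_*\cup\{j\}$ maximizes $\Psi$. The first identity therefore gives $F_j(U_*)\ge\max F_j-\zeta$, so $R_j\le R$. Comparing $\hat S$ with $T_*\cup U_j$ gives
$$|z_j|\ge\lambda_{R_j}+F_j(U_j)-F_j(U_*)-o(\zeta)\ge\lambda_{R_j}-2\zeta.$$
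This proves (20). Consequently, w.h.p.,
$$\frac V{R\vee1}\le\sum_{j\text{ remote}}\frac{\mathbf 1\{|z_j|\ge\lambda_{R_j}-2\zeta\}}{R_j}.$$
By independence and (3), each summand has expectation at most $e^{2\zeta(\lambda_1+1)}q/d$. The sum thus has expectation at most $q+CL^{-1/2}$.

The exceptional events, including that of Lemma 3, add at most $C(\log p)^{-c}$ because $V/(R\vee1)\le1$. All bounds are uniform in $\beta$, so averaging over $\beta$ completes the proof. ∎

### 3.5. Necessity of the Irrepresentable Condition

FDR control tolerates some false edges, so one might hope for a weaker condition than the one used for exact support recovery. The next result shows that the constant one in (A2) is the true boundary.

Fix a nonsingular correlation matrix $\Gamma_0$ and a nonempty subset $S$ of its indices. Add isolated nodes, so that $\Gamma=\Gamma_0\oplus I$, and let
$$\xi_i=\sum_{l\in S}\vartheta_l\xi_l+\nu_0,$$
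with fixed nonzero $\vartheta_l$ and independent $\nu_0\sim\mathcal N(0,1)$. Put $\iota=\max_j\|B_j\|_1$. We let $p\to\infty$ with $n\ge k\log^6p$.

**Theorem 2.** *For either choice of $\hat\sigma$, the following hold.*

*(i) If $\iota\ge1$, there are coefficients $\vartheta$ for which $\liminf\mathrm{FDR}\ge1/(2k+2)$. Hence, for $q<1/(2k+2)$, we have $\limsup\mathrm{FDR}\le q$ for all $\vartheta$ if and only if $\iota<1$.*

*(ii) For each integer $a\ge1$, there is such a model with $k=2$ and $\iota=1$ in which $\liminf\mathrm{FDR}\ge1-4/(a+1)$ for every $q\in(0,1)$.*

*Proof.* (i) Choose $j$ with $\|B_j\|_1\ge1$, and choose $\vartheta_l\in\{-1,1\}$ with $\vartheta_lB_{jl}=|B_{jl}|$.

Lemma 3 does not use (A2). Since $\gamma_l=\vartheta_l\sqrt n$ on $S$, (10) shows that w.h.p. $\hat\beta_l$ has sign $\vartheta_l$ for all $l\in S$. By (5), $B_j\hat g_S\ge\lambda_R$. Also, $\|e\|_\infty=o(1)$ by (8) and (10).

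Put $\tilde z=z_N-Bz_S\sim\mathcal N(0,\Gamma_{N|S})$. The elimination used in (15) gives
$$\hat g_j\ge\lambda_R+\tilde z_j-(\Gamma_{N|S}\hat\beta_N)_j-o(1).\tag{21}$$
If $V=0$, then $\hat\beta_N=0$ and $\hat g_j\le\lambda_R$, so $\tilde z_j\le o(1)$. Thus $V\ge1$ with probability at least $1/2-o(1)$. On that event $V/R\ge1/(k+1)$. The case $\iota<1$ follows from Theorem 1.

(ii) Let $\xi_1,\xi_2,\nu_3,\dots,\nu_{a+2}$ be independent standard normal variables. Set $S=\{1,2\}$, $\vartheta=(1,1)$ and
$$\xi_j=(\xi_1+\xi_2)/2+\nu_j/\sqrt2\qquad(3\le j\le a+2).$$
Then $B_j=(1/2,1/2)$ for these $a$ indices, and $\Gamma_{N|S}$ is diagonal. By (21), w.h.p. each of them that is not selected has $\tilde z_j\le o(1)$.

The $\tilde z_j$ are independent $\mathcal N(0,1/2)$ variables. So in the limit $V$ stochastically dominates a variable $Z\sim\operatorname{Binomial}(a,1/2)$, and
$$\liminf\mathrm{FDR}\ge\mathbb E\frac Z{Z+2}\ge1-2\,\mathbb E\frac1{Z+1}\ge1-\frac4{a+1}.\qquad∎$$

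## 4. Conclusions

We showed that nsSLOPE does not need orthogonal groups to control the neighborhood FDR. On well-conditioned Gaussian MRFs that satisfy the irrepresentable condition, the Benjamini–Hochberg weights give the nominal level up to a vanishing remainder. This holds with an estimated noise level, arbitrarily weak edges and degrees almost linear in the sample size. The guarantee can fail as soon as the irrepresentable constant reaches one.

We have not optimized the power of the logarithm in (A3) or the remainder, which decays slowly. As in [1], the guarantee concerns each neighborhood before symmetrization. The FDR of the symmetrized graph remains to be analyzed.
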